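# TWO SWAPS FOR THE MINIMAX LAW OF RANDOM RESHUFFLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dewasurendra determined the worst-case error of the all-inner average of random reshuffling on smooth convex finite sums, at every horizon and every fixed step $\eta\le 1/(6L)$. That proof imports an upper bound of Liu and drift estimates of Cha, Lee and Yun. It also needs two stochastic hard instances, a transfer from epoch endpoints to inner iterates, and a reduction for odd $n$. We prove the whole law directly from two textbook inequalities for smooth convex functions. For the upper bound, swapping two random positions in an epoch makes the iterate independent of the sampled component. For the lower bound, we place all the noise in two components and swap their labels. The mean iterate then obeys a linear recursion with a positive forcing term, and one scalar instance attains the stochastic error at every horizon.

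## 1 INTRODUCTION

Random reshuffling minimizes an average of $n$ functions by making $K$ passes over them, each in a new random order. Let $\eta$ be the step, $L$ the smoothness, and $\sigma_\star^2$ the gradient variance at a minimizer. For $\alpha=\eta nL\le1$, Dewasurendra (n.d.) showed that the worst-case stochastic error of the average of all iterates has order

$$\eta^2nL\sigma_\star^2\left[\frac1K+\min\{(\alpha K)^2,1\}\right].$$

For $\alpha\ge1$ the order is $\eta\sigma_\star^2$.

The two hardest steps of that proof are quoted from other papers. At long horizons, the upper bound is the main theorem of Liu (2026a). The lower bound starts from Lemmas B.2–B.4 of Cha et al. (2023), which estimate the drift of an epoch according to the sign of its starting point.

We use neither result. Both halves of our proof take unconditional expectations of single steps. For the upper bound, we observe the run at one uniformly random time, which reduces the analysis to inequalities among three numbers. For the lower bound, we use an instance on which

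$$\mathbb E x_{t+1}=(1-2\eta\mu)\,\mathbb E x_t+\eta\mu\,\mathbb E|x_t|$$

holds exactly at every inner step. Only a lower bound on $\mathbb E|x_t|$ is then needed. With two noisy components, it comes from the probability that exactly one of them has been visited in the current epoch.

**Contributions.** The law is Dewasurendra's, and our contribution is a short, self-contained proof. The lower bound needs no random-walk anti-concentration, sign conditioning, endpoint transfer, parity reduction, or case split on the horizon. The upper bound includes a brief derivation of the required case of Liu's theorem. Section 6 identifies the ideas taken from earlier work.

## 2 SETUP

Let $f=\frac1n\sum_{i=1}^nf_i$, with each $f_i:\mathbb R^d\to\mathbb R$ convex and $L$-smooth. Choose coordinates in which $0$ minimizes $f$, and put

$$g_i=\nabla f_i(0),\qquad \sigma_\star^2=\frac1n\sum_i|g_i|^2,\qquad T_i(x)=x-\eta\nabla f_i(x).$$

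Thus $\sum_i g_i=0$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$ for the root mean square of a random vector.

Let $N=nK$. The indices $i_0,\dots,i_{N-1}$ are the concatenation of $K$ independent uniform permutations of $\{1,\dots,n\}$, called epochs. The iterates and their all-inner average are

$$x_{t+1}=T_{i_t}(x_t),\qquad \bar x=\frac1N\sum_{t=0}^{N-1}x_t.$$

The risk $\mathfrak R_{n,K}(\eta,L,D,\sigma)$ is the supremum of $\mathbb Ef(\bar x)-f(0)$ over all dimensions and all such problems with $|x_0|\le D$ and $\sigma_\star\le\sigma$. Define $\alpha=\eta nL$, $\delta=\min\{\alpha,1\}$, and

$$\mathcal D=\min\left\{LD^2,\frac{D^2}{\eta N}\right\},\qquad \mathcal S=\eta\sigma^2\delta\left[\frac1K+\min\{(\delta K)^2,1\}\right].$$

We use two standard inequalities for a convex $L$-smooth function $h$ (Nesterov, 2018, Theorem 2.1.5):

$$h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac L2|y-x|^2, \tag{1}$$

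$$|\nabla h(x)-\nabla h(y)|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle. \tag{2}$$

Expanding $|T_i(x)-T_i(y)|^2$ and applying (2) shows that $T_i$ is nonexpansive when $\eta\le1/L$.

## 3 THE MINIMAX LAW

**Theorem 1 (Dewasurendra's law).** *For all $n\ge4$, $K\ge1$, $L>0$, $D,\sigma\ge0$ and $0<\eta\le1/L$,*

$$c\,(\mathcal D+\mathcal S)\le\mathfrak R_{n,K}(\eta,L,D,\sigma)\le C\,(\mathcal D+\mathcal S),$$

*where $c,C>0$ are universal. Each of the two terms is attained, up to a constant, in dimension one, and their sum is attained in dimension at most two.*

The original statement assumes $n\ge8$ and $\eta\le1/(6L)$. The wider range costs nothing here. That statement also records that its hard instances use balanced signs as noise. Theorem 1 does not depend on this choice, but Appendix B shows that our proof permits it.

## 4 UPPER BOUND: A BRIDGE AND A SWAP OF POSITIONS

We compare the run with the path obtained by evaluating every gradient at the minimizer:

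$$y_t=-\eta\sum_{s<t}g_{i_s},\qquad \bar y=\frac1N\sum_{t=0}^{N-1}y_t,\qquad B=\eta\sigma_\star\sqrt n.$$

This path is a bridge, since it returns to zero after each epoch. Note that $LB^2=\eta\sigma_\star^2\alpha$.

**Lemma 2 (Tracking the bridge).** *For every $t$,*

$$\|y_t\|\le B,\qquad \frac B{\sqrt{12K}}\le\|\bar y\|\le\frac B{\sqrt K},\qquad \|\bar x-\bar y\|\le D+\eta LNB.$$

*Proof.* The first two claims are a variance computation, given in Appendix A. For the third, smoothness gives $|T_{i_t}(y_t)-y_{t+1}|\le\eta L|y_t|$. Since $T_{i_t}$ is nonexpansive,

$$|x_{t+1}-y_{t+1}|\le|x_t-y_t|+\eta L|y_t|.$$

Hence $\|x_t-y_t\|\le D+\eta LtB$. Average over $t$. ∎

This lemma suffices for short horizons. For long ones, we must handle the dependence between $x_t$ and $i_t$. Draw $\tau$ uniformly from $\{0,\dots,N-1\}$, independently of the run, and set $X=x_\tau$ and $I=i_\tau$. The index $I$ is uniform.

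**Lemma 3 (Swapping positions).** *There is a random vector $X'$ that has the law of $X$, is independent of $I$, and satisfies*

$$\|X-X'\|\le2\eta\|\nabla f_I(X)\|.$$

*Proof.* Draw $\rho$ uniformly from the $n$ times in the epoch of $\tau$. Exchange entries $\tau$ and $\rho$ of the index sequence $\mathbf i$. Call the new sequence $\mathbf i'$ and its run $x'$, and put $X'=x'_\tau$.

A fixed exchange within an epoch preserves the law of $\mathbf i$. Thus $(\mathbf i',\tau,\rho)$ has the law of $(\mathbf i,\tau,\rho)$, and $X'$ has the law of $X$. The pair $(\mathbf i',\tau)$ determines $X'$. Given this pair, $\rho$ is still uniform on a full epoch, so $I=i'_\rho$ is uniform. This proves independence.

If $\rho\ge\tau$, then $X=X'$. Otherwise $x_\rho=x'_\rho$, and steps $\rho+1,\dots,\tau-1$ apply the same nonexpansive maps to both runs. In either case,

$$|X-X'|\le\eta|\nabla f_{i_\rho}(x_\rho)|+\eta|\nabla f_{i'_\rho}(x'_\rho)|.$$

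Both gradients have the law of $\nabla f_I(X)$, because $(\mathbf i,\rho)$ and $(\mathbf i',\rho)$ both have the law of $(\mathbf i,\tau)$. ∎

The next lemma is the constant-step, common-smoothness case of Liu's bound, with different constants.

**Lemma 4 (Long horizons).**

$$\mathbb Ef(\bar x)-f(0)\le\frac{20D^2}{\eta N}+500\,\eta\sigma_\star^2\delta.$$

*Proof.* Let $V=\nabla f_I(X)-g_I$, and consider the three numbers

$$A=\mathbb E\langle V,X\rangle,\qquad H=\|V\|,\qquad \Delta=\|X-X'\|.$$

By (2) and Lemma 3,

$$H^2\le LA,\qquad \Delta\le2\eta(H+\sigma_\star),\qquad \mathbb E\langle g_I,X'\rangle=0. \tag{3}$$

We first bound the error in terms of $A$. Inequality (1) and convexity give

$$f_I(X')-f_I(0)\le\langle V+g_I,X'\rangle+\tfrac L2|X-X'|^2.$$

By Lemma 3, the left side has mean $\mathbb Ef(X)-f(0)$, and $\mathbb Ef(X)\ge\mathbb Ef(\bar x)$ by convexity. Using (3) and $\eta L\le\delta\le1$, we get

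$$\mathbb Ef(\bar x)-f(0)\le A+H\Delta+\tfrac L2\Delta^2\le\tfrac32A+L\Delta^2\le10A+8\eta\sigma_\star^2\delta. \tag{4}$$

We next bound $A$. For any sequence $u_{t+1}=u_t-\eta v_t$ with $|u_0|\le D$, expanding $|u_{t+1}|^2$ and summing over $t<N$ gives

$$\mathbb E\langle v_\tau,u_\tau\rangle\le\frac{D^2}{2\eta N}+\frac\eta2\|v_\tau\|^2.$$

Apply this to two sequences.

- For $u_t=x_t-y_t$, we have $v_\tau=V$. The left side is at least $A-BH$.
- For $u_t=x_t$, we have $v_\tau=V+g_I$, so $\|v_\tau\|\le H+\sigma_\star$. By (3), the left side equals $A+\mathbb E\langle g_I,X-X'\rangle$, which is at least $A-2\eta\sigma_\star(H+\sigma_\star)$.

Together these give

$$A\le\frac{D^2}{2\eta N}+\frac\eta2H^2+\min\left\{BH,\ 3\eta\sigma_\star H+\tfrac52\eta\sigma_\star^2\right\}.$$

Since $H^2\le LA$, we have $\frac\eta2H^2\le A/2$ and $rH\le A/4+Lr^2$ for every $r$. Therefore

$$\frac A4\le\frac{D^2}{2\eta N}+\eta\sigma_\star^2\min\{\alpha,12\}\le\frac{D^2}{2\eta N}+12\eta\sigma_\star^2\delta.$$

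Substitute this into (4). ∎

*Proof of the upper bound in Theorem 1.* If $\alpha K\le1$, then $\delta=\alpha$ and $\mathcal D=LD^2$. By (1) and Lemma 2,

$$\mathbb Ef(\bar x)-f(0)\le\frac L2\|\bar x\|^2\le\frac L2\left(D+\frac B{\sqrt K}+\alpha KB\right)^2\le\frac32(\mathcal D+\mathcal S).$$

If $\alpha K>1$, then $\mathcal D=D^2/(\eta N)$. Also $\delta K\ge1$, so $\mathcal S\ge\eta\sigma^2\delta$. Lemma 4 gives the bound with $C=500$. ∎

## 5 LOWER BOUND: A SWAP OF LABELS AND A MEAN RECURSION

For the term $\mathcal D$, let every component be $\lambda x^2/2$, where $\lambda=\frac12\min\{L,1/(\eta N)\}$, and start at $D$. Then $x_t=(1-\eta\lambda)^tD\ge D/2$ for $t\le N$, so

$$f(\bar x)-f(0)\ge\lambda D^2/8=\mathcal D/16. \tag{5}$$

For the term $\mathcal S$, start at $x_0=0$ on the real line and take

$$f_i(x)=\mu\left(x^2-\tfrac12x|x|\right)+g_ix,\qquad \mu=\frac{\delta}{100\,\eta n}, \tag{6}$$

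with

$$g_1=-g_2=\sigma\sqrt{n/2},\qquad g_3=\dots=g_n=0.$$

The derivative $f_i'(x)=\mu(2x-|x|)+g_i$ has slope $3\mu$ to the left of zero and $\mu$ to the right. Hence $f_i$ is convex and $3\mu$-smooth, with $3\mu\le L$. Moreover, $\sigma_\star=\sigma$, $f(0)=0$, and $f(x)\ge\mu x^2/2$.

**Lemma 5 (Swapping labels).** *On this instance,*

$$\sum_{0\le t\le N/2}\mathbb E|x_t|\ge\frac{NB}{12}.$$

*Proof.* Fix $t$ and let $j=t\bmod n$. Exchange the labels $1$ and $2$ throughout the epoch containing $t$. The resulting run $x'$ has the same law as $x$. With probability

$$p_t=\frac{2j(n-j)}{n(n-1)},$$

exactly one of these two labels occurs in the first $j$ steps of that epoch. On this event, the runs agree until that step and then separate by $\eta|g_1-g_2|=\sqrt2B$. Afterwards they use identical maps up to time $t$. Each map multiplies their distance by at least $1-3\eta\mu$, and $(1-3\eta\mu)^n\ge0.97$. So $|x_t-x'_t|\ge B$ on the event, and

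$$2\,\mathbb E|x_t|\ge\mathbb E|x_t-x'_t|\ge p_tB.$$

Finally, $\sum_{t=0}^Np_t=K(n+1)/3$ and $p_{N-t}=p_t$. Hence $\sum_{t\le N/2}p_t\ge N/6$. ∎

*Proof of the lower bound in Theorem 1.* Put $q=1-2\eta\mu$ and $\theta=\min\{\delta K,1\}$. Each $i_t$ is uniform, so $\mathbb Eg_{i_t}=0$. Taking expectations in the update gives

$$\mathbb Ex_{t+1}=q\,\mathbb Ex_t+\eta\mu\,\mathbb E|x_t|.$$

Solve this recursion from $x_0=0$ and sum the geometric series:

$$\mathbb E\bar x=\frac1{2N}\sum_{t=0}^{N-1}\left(1-q^{N-1-t}\right)\mathbb E|x_t|.$$

Every term is nonnegative. For $t\le N/2$ we have $N-1-t\ge N/4$, because $N\ge4$. The corresponding weight is therefore at least $1-e^{-\delta K/200}\ge\theta/400$. Lemma 5 yields

$$\|\bar x\|\ge\mathbb E\bar x\ge10^{-4}\,\theta B. \tag{7}$$

The same instance supplies the $1/K$ term. Lemma 2, with $D=0$ and smoothness $3\mu$, gives $\|\bar y\|\le\|\bar x\|+\delta KB$. It also gives $\|\bar y\|\le B$. Combining these two bounds and then using (7),

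$$\frac B{\sqrt{12K}}\le\|\bar y\|\le\|\bar x\|+\theta B\le(1+10^4)\|\bar x\|. \tag{8}$$

By (7) and (8), for a universal $c_0>0$,

$$\mathbb Ef(\bar x)-f(0)\ge\frac\mu2\|\bar x\|^2\ge c_0\,\mu B^2\left(\frac1K+\theta^2\right)=\frac{c_0}{100}\,\mathcal S. \tag{9}$$

Now place the instances of (5) and (9) on separate coordinates. The resulting components are convex and $L$-smooth, the initial distance is $D$, the variance at the minimizer is $\sigma^2$, and the two errors add. ∎

## 6 RELATION TO EARLIER RESHUFFLING PROOFS

Besides the theorem, we take from Dewasurendra (n.d.) the comparison of $\bar x$ with $\bar y$, the variance of $\bar y$, the deterministic instance, and the use of reduced curvature at large steps. The proofs differ as follows.

| Part of the law | Dewasurendra's proof | This proof |
|---|---|---|
| Upper bound, short horizons | Prefix-sum operator bound, then a coupling for the initial point | One triangle inequality per step |
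| Upper bound, long horizons | Theorem 1 of Liu (2026a), quoted | Lemmas 3 and 4 |
| Lower bound, growth and plateau | Three lemmas of Cha et al. (2023), quoted, then a transfer to inner iterates | Lemma 5 and an exact recursion |
| Lower bound, $1/K$ term | A second instance, solved explicitly | The single line (8) |
| Odd $n$ | Adjustments to both instances | No separate case |

The tools in Section 4 are known. The path $y_t$ comes from Mishchenko et al. (2020). Couplings that exchange two positions appear in Nagaraj et al. (2019) and Sherman et al. (2021), and rely on nonexpansiveness as in the stability analysis of Hardt et al. (2016). Lemma 3 is a random-time form of Lemmas 2 and 3 of Liu (2026a). A fixed-time version of its second-moment bound appears in Chen & Zhang (2026, Lemma 1).

Liu (2026a) uses these tools to prove the two noise bounds as separate theorems, one by a per-step analysis and one by a per-epoch analysis. In Lemma 4, they are two substitutions in one inequality for $A$. Part of this saving is possible because Theorem 1 does not need the varying steps and individual smoothness constants that Liu allows.

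Creating drift through unequal curvatures is an idea of Rajput et al. (2020), developed by Yun et al. (2022) and Cha et al. (2023). Liu (2026b, Theorem 2) uses such functions to prove a lower bound of order $D^2/(\eta N)+\eta\sigma^2\delta$ when $\alpha K\ge1$, for every $n\ge2$ and every dimension. That paper also extends the upper bound to $\eta<2/L$, so our wider parameter range is already known when $\alpha K\ge1$. Its stated characterization excludes $\alpha K<1$, where the stochastic error falls and then rises. Our comparison is with the statement and outline of Liu's lower bound, and we claim no priority for individual steps that its detailed proof may share with Section 5.

## 7 DISCUSSION

Two features keep the lower bound short. The components of (6) differ only in their linear terms, so the dependence between $i_t$ and $x_t$ never enters the mean recursion. Also, the problem class constrains only the mean square of the $g_i$. One step can therefore produce the displacement of order $\eta\sigma\sqrt n$ that balanced signs accumulate over an epoch.

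Instance (6) does not depend on $K$. By (9) and the upper bound with $D=0$, its error has order $\mathcal S$ at every horizon. For small $\alpha$, this one scalar problem therefore shows the initial decrease, the later increase, and the plateau.

## REPRODUCIBILITY STATEMENT

Apart from elementary inequalities, the only results used without proof are (1) and (2). No step relies on numerical computation. Appendix B is not needed for Theorem 1.

## REFERENCES

Jaeyoung Cha, Jaewook Lee, and Chulhee Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. In *International Conference on Machine Learning*, PMLR 202, pp. 3855–3912, 2023.

Zijun Chen and Zihan Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.

Pahan Dewasurendra. The missing horizon in random reshuffling. Manuscript, n.d.

Moritz Hardt, Benjamin Recht, and Yoram Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

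Zijian Liu. Random reshuffling dominates stochastic gradient descent. In *Conference on Learning Theory*, PMLR 336, pp. 4859–4882, 2026a. arXiv:2606.32005.

Zijian Liu. Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent. arXiv:2611.07406, 2026b.

Konstantin Mishchenko, Ahmed Khaled, and Peter Richtárik. Random reshuffling: Simple analysis with vast improvements. In *Advances in Neural Information Processing Systems*, volume 33, pp. 17309–17320, 2020.

Dheeraj Nagaraj, Prateek Jain, and Praneeth Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. In *International Conference on Machine Learning*, PMLR 97, pp. 4703–4711, 2019.

Yurii Nesterov. *Lectures on Convex Optimization*. Second edition, Springer, 2018.

Shashank Rajput, Anant Gupta, and Dimitris Papailiopoulos. Closing the convergence gap of SGD without replacement. In *International Conference on Machine Learning*, PMLR 119, pp. 7964–7973, 2020.

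Uri Sherman, Tomer Koren, and Yishay Mansour. Optimal rates for random order online optimization. In *Advances in Neural Information Processing Systems*, volume 34, 2021.

Chulhee Yun, Shashank Rajput, and Suvrit Sra. Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond. In *International Conference on Learning Representations*, 2022.

## A MOMENTS OF THE BRIDGE

Let $\pi$ be a uniform permutation. Since $\sum_ig_i=0$, we have $\mathbb E\langle g_{\pi(r)},g_{\pi(s)}\rangle=-\sigma_\star^2/(n-1)$ for $r\ne s$. For real weights $w_1,\dots,w_n$, expanding the square gives

$$\Big\|\sum_rw_rg_{\pi(r)}\Big\|^2=\frac{\sigma_\star^2}{n-1}\Big[n\sum_rw_r^2-\Big(\sum_rw_r\Big)^2\Big].$$

Only the current epoch contributes to $y_t$. With $j=t\bmod n$, the weights $w_r=\mathbf 1_{\{r\le j\}}$ give

$$\|y_t\|^2=\eta^2\sigma_\star^2\,\frac{j(n-j)}{n-1}\le B^2.$$

The average of $y_t$ over one epoch corresponds to $w_r=(n-r)/n$, so its mean square is $\eta^2\sigma_\star^2(n+1)/12$. The $K$ epoch averages are independent and have mean zero. Hence

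$$\|\bar y\|^2=\frac{n+1}{12n}\cdot\frac{B^2}K,$$

which lies between $B^2/(12K)$ and $B^2/K$.

## B THE LOWER BOUND WITH BALANCED SIGNS

Let $m=\lfloor n/2\rfloor$ and $a=\sigma\sqrt{n/(2m)}$. In (6), take $g_{2r-1}=-g_{2r}=a$ for $r\le m$, and $g_n=0$ if $n$ is odd. Again $\sigma_\star=\sigma$. Only Lemma 5 used the particular choice of the $g_i$. We prove it for this choice with $30$ in place of $12$, which changes only the constants in (7)–(9).

Fix $t$, and exchange the two labels of every pair throughout its epoch. The new run $x'$ has the law of $x$. The half-difference $w_s=(x_s-x'_s)/2$ and the bridge $y_s$ both vanish at the start of that epoch. Within it,

$$w_{s+1}-y_{s+1}=(1-\eta\kappa_s)(w_s-y_s)-\eta\kappa_sy_s,$$

where $\kappa_s\in[\mu,3\mu]$ satisfies $f'(x_s)-f'(x'_s)=\kappa_s(x_s-x'_s)$. Since $\mathbb E|y_s|\le B$, this gives $\mathbb E|w_t-y_t|\le3\eta\mu nB\le0.03B$. Therefore

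$$\mathbb E|x_t|\ge\mathbb E|w_t|\ge\mathbb E|y_t|-0.03B.$$

Let $M\le m$ count the pairs with exactly one member visited in this epoch before time $t$. Then $\mathbb EM=mp_t$. Given the unordered positions of each pair, $y_t/(\eta a)$ is a sum of $M$ independent uniform signs. (We may assume $\sigma>0$.) This sum has second moment $M$ and fourth moment at most $3M^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{M/3}\ge M/\sqrt{3m}$. Thus $\mathbb E|y_t|\ge p_tB/\sqrt6$, and

$$\sum_{0\le t\le N/2}\mathbb E|x_t|\ge\left(\frac1{6\sqrt6}-0.03\right)NB\ge\frac{NB}{30}.$$
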